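# Sharp Convergence Rates for Model Mixing over Directed Collaboration Graphs

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the DiPLe algorithm of Zheng, Naghizadeh and Yener, each agent runs stochastic gradient descent on a mixture of its own parameters and its neighbors' evolving models. Their main theorem states a mean squared error of $O(1/t)$ for a fixed graph, with models exchanged at every step. We obtain this rate with $O(\log t)$ exchanges, for graphs relearned during training, without smoothness, and with a dimension-free constant. More generally, suppose there are $M$ exchanges per doubling of time and the agent's loss has condition number $\kappa\le\infty$. For standard step sizes, the worst-case error caused by the neighbors is of order $\log^2(2+\min\{t,M,\kappa\})/t$. Earlier analyses for smooth losses depend polynomially on $\kappa$. Our lower bound also shows that the dimension-free constant in the original proof cannot hold. For the original recursion with bounded gradients, we prove the rate $O(d^2\log^2(2d)/t)$ in dimension $d$, and show that polynomial dependence on $d$ is necessary.**

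***Index Terms*—Personalized learning, Decentralized learning, Stochastic subgradient methods, Lower bounds.**

## I. Introduction

Agents with different data generally need different prediction models. One way for them to cooperate is model mixing: each agent predicts with a weighted combination of its own parameters and parameters trained elsewhere. Zheng, Naghizadeh and Yener [1] gave a peer-to-peer version, DiPLe. Its first stage learns a weighted directed graph. In its second stage, each agent trains its mixture by stochastic gradient descent (SGD) while its neighbors continue to train their own models.

Theorem 1 of [1] states that, for strongly convex Lipschitz losses and a fixed graph, the second stage has mean squared error $O(1/t)$. Its proof gives a constant independent of the dimension. That proof has a gap: in deriving inequality (18) of [1], a term proportional to the step size $\eta_t$ is treated as proportional to $\eta_t^2$. The term describes the interaction between the agent's error and its neighbors' motion.

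We determine the worst-case size of this interaction and strengthen the theorem as follows.

1. The rate $O(1/t)$ holds with $O(\log t)$ exchanges in place of $t$. The constant is dimension-free, the losses may be nonsmooth, and the graph may be relearned from data whenever time doubles.
2. For smooth losses, the cost of mixing grows only as the squared logarithm of the condition number. With exchanges at every step, it suffices that either endpoint of each edge has a smooth loss.
3. For the unmodified recursion with nonsmooth losses, the dimension-free rate is $\Theta(\log^2t/t)$. The dependence on the number of exchanges and on the condition number is also sharp.
4. With bounded gradients, the unmodified recursion has rate $O(1/t)$ in every fixed dimension.

The main difficulty is that the interaction cannot be bounded one step at a time. An error of size $t^{-1/2}$ multiplied by a neighbor's step of size $t^{-1}$ gives $t^{-3/2}$, whereas the usual SGD recursion needs $t^{-2}$. We use convexity to show that these terms largely cancel over time.

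Section II reviews earlier work, Section III describes the algorithm, and Section IV states the results. Full proofs follow the references.

## II. Related Work

The closest analyses are [1] and its predecessor APFL [2], which mixes a local model with a global one. The convergence bounds in [2] assume smoothness and involve powers of the condition number. Model mixing is also a form of coupled stochastic approximation. There, rates $O(1/t)$ and $\widetilde O(1/t)$ are known under Lipschitz conditions on the update operators [3], [4], with constants polynomial in the Lipschitz constants. By using the fact that the updates are subgradients of convex functions, we allow discontinuous operators and make this dependence logarithmic.

Another line of work combines agents' stochastic gradients to obtain speedups when the agents are similar [5]–[9]. Those are different algorithms. As in Theorem 1 of [1], we assume no similarity and claim no speedup over local training.

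For a single SGD sequence, logarithmic factors occur in the function value of the last iterate [10], [11], and their dependence on dimension is studied in [12]. The mean squared distance of ordinary strongly convex SGD has no such factor. The factor found here is caused by mixing.

Several of our tools are borrowed. Comparing an iterate with an earlier iterate follows [10]. Dyadic splitting is classical in Young integration [13] and in the Rademacher–Menshov inequality. Summing conditional means of increments over scales follows [14], [15]. Our lower bound combines maxima of affine functions, as in [11], with rotations at many frequencies, as in the classical counterexamples to Young integration at the critical exponent. Increasing communication intervals have been used for local SGD [16].

## III. Problem Formulation and Algorithm

### A. Notation and problem formulation

Agent $j\in\{1,\dots,N\}$ has a loss $f_j:\mathbb R^d\to\mathbb R$ with minimizer $w_j^*$. Let $L_j$ be the Lipschitz constant of $\nabla f_j$, with $L_j=\infty$ if there is none. We fix an agent $i$. Its weights $\alpha_{ij}\ge0$ sum to one, and $\alpha_{ii}>0$. Since the agent's own parameters range over $\mathbb R^d$, the optimal mixed model of [1] is $w_i^*$. Initial points are deterministic, and $\mathcal F_t$ denotes the history before step $t$.

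### B. DiPLe with an exchange budget

Let $\eta_t=\beta/(t+r)$ with $\beta,r>0$, and let $M\in\{1,2,4,\dots\}\cup\{\infty\}$. Time is divided into rounds $[T,2T]$ with $T=1,2,4,\dots$. Within a round, models are exchanged at the multiples of $\max\{1,T/M\}$. Let $\pi(t)$ be the last exchange time not exceeding $t$. The mixture model is

$$\bar w_i^t=\alpha_{ii}w_i^t+\sum_{j\ne i}\alpha_{ij}w_{loc,j}^{\pi(t)}.$$

**Stage I: choosing the graph.** At time $T$, agent $i$ may choose new weights by any $\mathcal F_T$-measurable rule. It then shifts $w_i^T$ so that $\bar w_i^T$ is unchanged.

**Stage II: training.** For $T\le t<2T$,

$$w_{loc,j}^{t+1}=w_{loc,j}^t-\eta_tg_j^t,\qquad w_i^{t+1}=w_i^t-\eta_t\alpha_{ii}\bar g_i^t,$$

where $g_j^t$ and $\bar g_i^t$ are stochastic subgradients of $f_j$ at $w_{loc,j}^t$ and of $f_i$ at $\bar w_i^t$.

Fixed weights and $M=\infty$ give exactly the recursion in Theorem 1 of [1]. For finite $M$, there are $O(M\log(2t))$ exchanges by time $t$. The full algorithm of [1] also overwrites local models between rounds. Neither that theorem nor ours covers this operation.

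## IV. Analytical Results

### A. Convergence of the mixture models

*Assumption 1:* Every $f_j$ is $\mu$-strongly convex.

*Assumption 2:* We have $\mathbb E[g_j^t\mid\mathcal F_t]\in\partial f_j(w_{loc,j}^t)$ and $\mathbb E[\bar g_i^t\mid\mathcal F_t]\in\partial f_i(\bar w_i^t)$. Moreover, $\mathbb E\|g_j^t\|^2\le G^2$ and $\mathbb E\|\bar g_i^t\|^2\le G^2$.

*Assumption 3:* There are constants $\bar\alpha_{ij}\le1$ and $\theta\in(1/2,1]$ such that, in every round, $\alpha_{ij}\le\bar\alpha_{ij}$ for all $j$ and $\alpha_{ii}^2\beta\mu\ge\theta$.

For a fixed graph, take $\bar\alpha_{ij}=\alpha_{ij}$. The induction in [1] needs the stronger condition $\alpha_{ii}^2\beta\mu>1$. The threshold $1/2$ is the classical one for SGD on a noisy quadratic.

No function is both strongly convex and Lipschitz on all of $\mathbb R^d$, so the Lipschitz condition of [1] must be read along the iterates. Together with bounded variance, it then gives the moment bounds in Assumption 2.

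*Example 1:* Suppose each sample loss is $\frac\mu2\|w\|^2$ plus a convex $B$-Lipschitz function, $\mu\eta_1\le1$, and the graph is fixed. The bounds $\|w_{loc,j}^t\|\le B/\mu$ and $\|\alpha_{ii}w_i^t\|\le2B/\mu$ are preserved by the updates. If they hold initially, all stochastic subgradients have norm at most $G=4B$.

**Theorem 1.** *Let Assumptions 1–3 hold. For each $j\ne i$, choose any applicable one of the following:*

- *(a) $\Lambda_j(t)=\log(2+\min\{t,M,\beta L_i\})$;*
- *(b) $\Lambda_j(t)=\log(2+\beta L_j)$, if $M=\infty$;*
- *(c) $\Lambda_j(t)=d\log(2d)$, if $M=\infty$ and $\|g_j^s\|\le G$ almost surely for all $s$.*

*Define*

$$R_i(t)=\frac{\beta^2G^2}{t}\Big[\bar\alpha_{ii}^4+\Big(\sum_{j\ne i}\bar\alpha_{ij}\Lambda_j(t)\Big)^2\Big].$$

*There is a constant $C$, depending only on $r$ and $\theta$, such that for every $t\ge1$ and every round $[T,2T]$,*

$$\mathbb E\|\bar w_i^t-w_i^*\|^2\le CR_i(t),\qquad 
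\mathbb E f_i\Big(\frac1T\sum_{t=T}^{2T-1}\bar w_i^t\Big)-f_i(w_i^*)\le C\mu R_i(T).$$

Taking $M=1$ gives the dimension-free rate $O(1/t)$ with one exchange per round. If agents draw fresh samples, the second inequality bounds excess population risk. It tends to zero however different the agents' distributions are.

### B. A matching lower bound

**Theorem 2.** *Fix a graph with $\alpha_{ii}^2\beta\mu\ge1$, and assume $\mu\eta_1\le1/2$. There are $c,C>0$, depending only on $r$, with the following property. Let $G>0$, $T\in\mathbb N$ and $L\in(0,\infty]$, and suppose $\Omega:=\min\{T,M,\beta L\}\ge C$.*

*Then there are initial points and $\mu$-strongly convex losses in dimension $d\le C\log^3T$, all minimized at $0$, with $L_i\le L$ and $\beta L_j\le CT$ for all $j$. When the algorithm is run with exact gradients, these gradients always have norm at most $G$, and*

$$\|\bar w_i^T-w_i^*\|^2\ge c\,\frac{\beta^2G^2(1-\alpha_{ii})^2\log^2\Omega}{T}.$$

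This matches the neighbor term of Theorem 1(a) simultaneously in the horizon, the exchange budget, the smoothness and the weights. Under these hypotheses $1\le\beta\mu\le(1+r)/2$, so $\beta L$ is comparable to $\kappa=L/\mu$. Three further consequences follow with $M=\infty$ and fixed $\alpha_{ii}<1$.

- No dimension-free $O(1/t)$ bound holds without smoothness. This applies, for example, to $\mu=1$, $\beta=4$, $r=7$ and $\alpha_{ii}=3/4$, which meet the step-size conditions of [1].
- When all losses are $L$-smooth, the best constant in a bound of the form $\mathrm{const}/t$, valid for all $t$, grows as $\log^2\kappa$. For the lower bound, take $T$ to be a small multiple of $\beta L$.
- With bounded gradients in dimension $d$, that best constant grows at least as $d^{2/3}$ and at most as $d^2\log^2d$. For the lower bound, take $\log T$ of order $d^{1/3}$.

**Intuition and the role of the graph.** Near time $T$, a neighbor moves about $\sqrt m/T$ in $m$ steps. Its motion can therefore interact with the agent's error equally at every dyadic scale $m\le T$. Infrequent exchanges remove the scales below $T/M$, and smoothness removes those below $T/\kappa$. In dimension $d$, only $O(d\log(2d))$ scales carry appreciable predictable motion. Each edge contributes its weight times the number of remaining scales to the root mean squared error.

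## V. Conclusion

We determined the dimension-free convergence rate of the DiPLe mixing recursion and showed that logarithmically many exchanges suffice for the rate $O(1/t)$, even when the graph is relearned. For nonsmooth losses, exchanging less often improves the worst-case rate. The exact dependence on the dimension, between $d^{2/3}$ and $d^2\log^2d$, remains open.

## Appendix

In both proofs we replace $f_j$ by $f_j(\beta G\,\cdot)/(\beta G^2)$. Thus $\beta=G=1$ and $\eta_t=1/(t+r)$, while $\mu$ and $L_j$ now stand for $\beta\mu$ and $\beta L_j$. The constants $c,C$ and those hidden in $\lesssim$ depend only on $r,\theta$ in part A, and only on $r$ in part B.

We use Chung's lemma [17] in this form: if $a_t\ge0$, $a_1\le b$ and $a_{t+1}\le(1-\gamma\eta_t)a_t+bt^{-p-1}$ with $\gamma>p>0$, then $a_t\le C(\gamma,p,r)\,bt^{-p}$.

### A. Proof of Theorem 1

#### Step 1: Increments of a neighbor

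Fix $j\ne i$ and write

$$y_t=w_{loc,j}^t-w_j^*,\qquad \tilde y_t=y_{\pi(t)},\qquad \phi(y)=f_j(w_j^*+y)-f_j(w_j^*),$$

$$\phi_t=\phi(y_t),\qquad p_t=\mathbb E[g_j^t\mid\mathcal F_t],\qquad \omega_t=2\eta_t\phi_t+\eta_t^2.$$

The function $\phi$ is $\theta$-strongly convex. For square-integrable $\mathcal F_t$-measurable $z$,

$$\mathbb E\|y_{t+1}-z\|^2\le\mathbb E\|y_t-z\|^2-2\eta_t\mathbb E\langle p_t,y_t-z\rangle+\eta_t^2.\tag{1}$$

We have $\langle p_t,y_t\rangle\ge\max\{\theta\|y_t\|^2,\phi_t\}$, and in particular $\|y_t\|\le2\|p_t\|$. Take $z=0$ in (1). Chung's lemma, followed by summation of (1), gives

$$\mathbb E\|y_t\|^2+\sum_{k\ge t}\mathbb E\omega_k\lesssim1/t.\tag{2}$$

Taking $z=y_k$ and using $\langle p_t,y_t-y_k\rangle\ge-\phi_k$ gives

$$\mathbb E\|y_v-y_k\|^2\le(v-k)\,\mathbb E\omega_k\qquad(v\ge k).\tag{3}$$

Fix a round $[T,2T]$. Let $m_0=\max\{1,T/M\}$ and $\mathcal M=\{m_0,2m_0,4m_0,\dots,T\}$. Given integers $T\le t_0<t_1\le2T$, we *freeze* a sequence by giving it its value at $t_0$ before $t_0$, and its value at $t_1$ after $t_1$. In every sum over $s\in\mathbb Z$, sequences are frozen. Only windows $[s,s+m]$ with $t_0-m<s<t_1$ then contribute.

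**Lemma 1.** *For $m\in\mathcal M$,*

$$\frac1m\sum_{s\in\mathbb Z}\ \max_{s\le l\le s+m}\mathbb E\|\tilde y_l-\tilde y_s\|^2\lesssim\frac1T.$$

*Proof.* If $m>T/4$, there are at most $2T$ terms, each $O(1/T)$ by (2).

Otherwise, each contributing increment equals $y_{v'}-y_v$ for some $v,v'\in[s-m,s+m]$. For $s-2m\le k<s-m$, we have $k>T/4$, and (3) gives $\mathbb E\|y_{v'}-y_v\|^2\le12m\,\mathbb E\omega_k$. Averaging over $k$ bounds the maximum by $12\sum_{k=s-2m}^{s-m-1}\mathbb E\omega_k$. Sum over $s$ and apply (2). ∎

#### Step 2: Predictable motion of a neighbor

Define

$$b_s=\mathbb E[\tilde y_{\min\{s+m,t_1\}}-\tilde y_s\mid\mathcal F_s],\qquad P_m=\frac1m\sum_{t_0<s<t_1}\mathbb E\|b_s\|^2.$$

Lemma 1 gives $TP_m\lesssim1$.

**Lemma 2.** *In cases (b) and (c), $\sum_{m\in\mathcal M}\sqrt{TP_m}\lesssim\Lambda_j$.*

*Proof.* Here $\tilde y=y$, so $b_s=-\sum_k\eta_k\mathbb E[p_k\mid\mathcal F_s]$, summed over $s\le k<\min\{s+m,t_1\}$.

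*Case (b).* Smoothness gives $\|p_k\|^2\le2L_j\phi_k$. Hence $\mathbb E\|b_s\|^2\le(mL_j/T)\sum_{k=s}^{s+m-1}\mathbb E\omega_k$, and $TP_m\lesssim\min\{1,mL_j/T\}$. Summing the square roots over dyadic $m\le T$ proves the claim.

*Case (c): a fourth-moment bound.* Here $\|y_k\|\le2$ and $\phi_k\le2$ almost surely. Squaring the expansion of $\|y_{k+1}\|^2$ gives

$$\mathbb E\|y_{k+1}\|^4\le(1-4\theta\eta_k)\mathbb E\|y_k\|^4+10\eta_k^2\mathbb E\|y_k\|^2+2\eta_k^4.$$

As $4\theta>2$, Chung's lemma yields $\mathbb E\|y_k\|^4\lesssim k^{-2}$.

Let $\Pi_\lambda$ be the projection onto $\mathcal K_\lambda=\{\phi\le\lambda\}$. Since $0\in\mathcal K_\lambda$,

$$H_k:=\int_0^\infty\operatorname{dist}(y_k,\mathcal K_\lambda)^2\,d\lambda\le\phi_k\|y_k\|^2.$$

The integrand of $H_{k+1}$ vanishes for $\lambda\ge\phi_k+\phi_{k+1}$. For smaller $\lambda$, bound it by $\|y_{k+1}-\Pi_\lambda y_k\|^2$. This gives

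$$H_{k+1}\le H_k-2\eta_k\int_0^{\phi_k}\langle g_j^k,y_k-\Pi_\lambda y_k\rangle\,d\lambda+\eta_k^2(\phi_k+\phi_{k+1}).$$

By convexity, $\langle p_k,y_k-\Pi_\lambda y_k\rangle\ge\phi_k-\lambda$. Therefore

$$\eta_k\mathbb E\phi_k^2\le\mathbb EH_k-\mathbb EH_{k+1}+\eta_k^2\mathbb E(\phi_k+\phi_{k+1}).$$

Multiply by $(k+r)^3$ and sum over $k\le2T$. The last terms total $O(T)$, by (2) applied on dyadic blocks. Thus

$$\sum_{k\le2T}(k+r)^2\mathbb E\phi_k^2\le CT+3\sum_{k\le2T}(k+r)^2\mathbb EH_k.$$

Since $3H_k\le\frac12\phi_k^2+\frac92\|y_k\|^4$, the left side is $O(T)$. Hence $\sum_{k=T}^{2T}\mathbb E\omega_k^2\lesssim T^{-3}$. With bounded gradients, (3) also holds conditionally on $\mathcal F_k$, so $\|b_s\|^2\le m\omega_s$. We conclude that

$$\sum_{t_0<s<t_1}\mathbb E\|b_s\|^4\lesssim m^2/T^3.\tag{4}$$

*Case (c): a first-moment bound.* John's theorem [18] states that every convex body $\mathcal K\subset\mathbb R^d$ satisfies $z_0+\mathcal E\subset\mathcal K\subset z_0+d\mathcal E$ for some point $z_0$ and centered ellipsoid $\mathcal E$. Apply it to $\mathcal K_{1/T}$. Let $a_l$ be the orthonormal axes of $\mathcal E$ and $\rho_l$ its semi-axis lengths. Strong convexity gives $\|z_0\|^2\le4/T$.

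The points $0$ and $y_k/(1+T\phi_k)$ lie in $\mathcal K_{1/T}$, so

$$|\langle y_k,a_l\rangle|\le2d\rho_l(1+T\phi_k).$$

The subgradient inequality at the points $z_0\pm\rho_la_l$ gives

$$\rho_l|\langle p_k,a_l\rangle|\le1/T+\langle p_k,y_k-z_0\rangle.$$

Using (2), and summing (1) with $z=z_0$, we obtain

$$\sum_{k=T}^{2T}\mathbb E|\langle y_k,a_l\rangle|\lesssim dT\rho_l,\qquad \sum_{k=T}^{2T-1}\eta_k\mathbb E|\langle p_k,a_l\rangle|\lesssim\frac1{T\rho_l}.$$

Put $\delta_l=\min\{T\rho_l/\sqrt m,\ \sqrt m/(T\rho_l)\}$. The two expressions for $b_s$ now show that

$$\sum_{t_0<s\le t_1-m}\mathbb E|\langle b_s,a_l\rangle|\lesssim\min\Big\{dT\rho_l,\frac m{T\rho_l}\Big\}\le d\sqrt m\,\delta_l.$$

There are at most $m$ remaining indices $s$, and each has $\mathbb E\|b_s\|\lesssim T^{-1/2}$. Hence

$$\sum_{t_0<s<t_1}\mathbb E\|b_s\|\lesssim\sqrt m\,\Big(d\sum_l\delta_l+\sqrt{m/T}\Big).\tag{5}$$

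Hölder's inequality gives $\sum\mathbb E\|b_s\|^2\le(\sum\mathbb E\|b_s\|)^{2/3}(\sum\mathbb E\|b_s\|^4)^{1/3}$. Combining (4), (5) and $TP_m\lesssim1$,

$$\sqrt{TP_m}\lesssim\sum_{l=1}^d\min\{1,(d\delta_l)^{1/3}\}+(m/T)^{1/6}.$$

For each $l$, only $O(\log(2d))$ dyadic values of $m$ have $d\delta_l\ge1$, and the other terms decay geometrically. The sum over $m$ is therefore $O(d\log(2d))$. ∎

#### Step 3: The interaction term

Within the round, the weights are $\mathcal F_T$-measurable. Set

$$x_t=\bar w_i^t-w_i^*,\qquad e_t^j=\alpha_{ij}\big(w_{loc,j}^{\pi(t)}-w_j^*\big),\qquad e_t=\sum_{j\ne i}e_t^j,\qquad u_t=x_t-e_t.$$

Let $F(x)=\alpha_{ii}^2(f_i(w_i^*+x)-f_i(w_i^*))$ and $A=\bar\alpha_{ii}^2$. Then $F$ is $\theta$-strongly convex, and $g_t=\alpha_{ii}^2\bar g_i^t$ satisfies

$$u_{t+1}=u_t-\eta_tg_t,\qquad q_t:=\mathbb E[g_t\mid\mathcal F_t]\in\partial F(x_t),\qquad \mathbb E\|g_t\|^2\le A^2.$$

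Define

$$I_j(s,t)=\sum_{k=s}^{t-1}\langle u_k-u_{k+1},e_k^j-e_s^j\rangle,\qquad I=\sum_{j\ne i}I_j,\qquad \chi_s=2\eta_s\mathbb EF(x_s)+A^2\eta_s^2.$$

Expand $\|u_{k+1}-u_s\|^2$, substitute $u_k-u_s=(x_k-x_s)-(e_k-e_s)$, and use $\langle q_k,x_k-x_s\rangle\ge-F(x_s)$. For $T\le s<t\le2T$, this gives

$$\mathbb E\|u_t-u_s\|^2\le(t-s)\chi_s+2\mathbb EI(s,t).\tag{6}$$

Let $Z<\infty$ be the largest of the quantities

$$\max_{T\le t\le2T}\mathbb E\|u_t\|^2,\qquad \sum_{k=T}^{2T-1}\chi_k,\qquad \frac1m\sum_{s\in\mathbb Z}\mathbb E\|u_{s+m}-u_s\|^2,\tag{7}$$

where the last is maximized over $m\in\mathcal M$ and over all choices of $t_0,t_1$.

**Lemma 3.** *For all $t_0,t_1$ and $m\in\mathcal M$,*

$$\Big|\frac1m\sum_{s\in\mathbb Z}\mathbb EI_j(s,s+m)\Big|+|\mathbb EI_j(t_0,t_1)|\lesssim\bar\alpha_{ij}\Lambda_j(T)\sqrt{Z/T}.$$

*Proof.* Write $\zeta=\bar\alpha_{ij}\sqrt{Z/T}$. For the frozen sequences, let

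$$J(s,t)=\sum_{k=s}^{t-1}\langle u_{k+1}-u_s,e_{k+1}^j-e_k^j\rangle,\qquad W_m=\frac1m\sum_{s\in\mathbb Z}\mathbb EJ(s,s+m).$$

Summation by parts, and splitting at $v\in[s,t]$, give

$$J(s,t)=I_j(s,t)+\langle u_t-u_s,e_t^j-e_s^j\rangle,\tag{8}$$

$$J(s,t)=J(s,v)+J(v,t)+\langle u_v-u_s,e_t^j-e_v^j\rangle.\tag{9}$$

By Cauchy–Schwarz, Lemma 1 and (2), the last term in (8) contributes $O(\zeta)$ to either quantity in the lemma. It therefore suffices to treat $J$.

*Smallest scale.* A window $[s,s+m_0]$ contains at most one jump of $e^j$. If there is none, $J=0$. If the jump occurs at time $v$, then

$$J(s,s+m_0)=\langle u_v-u_s,e^j_{s+m_0}-e_s^j\rangle.$$

All neighbors exchange at the same times, so $I(s,v)=0$. For $s\ge t_0$, (6) gives $\mathbb E\|u_v-u_s\|^2\le m_0\chi_s$. For the fewer than $m_0$ contributing windows with $s<t_0$, this expectation is at most $4Z$. Cauchy–Schwarz and Lemma 1 yield $|W_{m_0}|\lesssim\zeta$.

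*Doubling the scale.* By (9),

$$W_{2m}-W_m=\frac1{2m}\sum_{s\in\mathbb Z}\mathbb E\langle u_s-u_{s-m},e^j_{s+m}-e_s^j\rangle.$$

Only $t_0<s<t_1$ contribute. Conditioning on $\mathcal F_s$ gives

$$|W_{2m}-W_m|\le\zeta\sqrt{TP_m}\lesssim\zeta.\tag{10}$$

In cases (b) and (c), Lemma 2 now gives $|W_m|\lesssim\zeta\Lambda_j$ for all $m\in\mathcal M$.

For case (a), first suppose $m\in\mathcal M$ and $m\le T/L_i$. Since $\|q_k\|^2\le2L_iF(x_k)$, we have $\sum_{k=T}^{2T-1}\eta_k^2\mathbb E\|q_k\|^2\le L_iZ/T$. In $\mathbb EI_j$ we may replace $g_k$ by $q_k$. Cauchy–Schwarz and Lemma 1 then give

$$\frac1m\sum_{s\in\mathbb Z}|\mathbb EI_j(s,s+m)|\lesssim\sqrt{L_iZ/T}\cdot\bar\alpha_{ij}\sqrt{m/T}\le\zeta.$$

So $|W_m|\lesssim\zeta$ at these scales. Start from the largest such scale, or from $m_0$ if there is none. At most $O(\log(2+\min\{T,M,L_i\}))$ doublings remain, and (10) again gives $|W_m|\lesssim\zeta\Lambda_j(T)$.

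*The whole interval.* For $t_0-T<s\le t_0$, we have $J(t_0,t_1)=J(s,s+2T)$. Split at $s+T$ by (9) and average over these $s$. This gives $\mathbb EJ(t_0,t_1)=W_T+O(\zeta)$. ∎

#### Step 4: Closing the recursion

Let $R=R_i(T)$ and $D_t=\mathbb E\|x_t\|^2$. By (2) and Minkowski's inequality, $\mathbb E\|e_t\|^2\lesssim R$. Expand $\|u_{k+1}\|^2$ and note that

$$\sum_{k=s}^{t-1}\eta_k\langle g_k,e_k\rangle=I(s,t)+\langle u_s-u_t,e_s\rangle.$$

Lemma 3 gives, for $T\le s\le t\le2T$,

$$\mathbb E\|u_t\|^2+2\sum_{k=s}^{t-1}\eta_k\mathbb E\langle q_k,x_k\rangle\le\mathbb E\|u_s\|^2+C\big(R+\sqrt{RZ}\big).\tag{11}$$

Take $s=T$ and use $\langle q_k,x_k\rangle\ge F(x_k)$. The first two quantities in (7) are then $O(D_T+R+\sqrt{RZ})$.

The third obeys the same bound. To see this, apply (6) to the windows with $s\ge t_0$ and use the first bound of Lemma 3. Fewer than $m$ contributing windows have $s<t_0$. Each has mean squared increment at most $4\max_t\mathbb E\|u_t\|^2$. Each also has $|\mathbb EI|\lesssim\sqrt{RZ}$ by the second bound of Lemma 3, so omitting these windows changes the averaged sum of $\mathbb EI$ by $O(\sqrt{RZ})$.

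Thus $Z\lesssim D_T+R+\sqrt{RZ}$, and so

$$Z\lesssim D_T+R.\tag{12}$$

We have $|D_t-\mathbb E\|u_t\|^2|\lesssim R+\sqrt{RZ}$ and $\langle q_k,x_k\rangle\ge\theta\|x_k\|^2$. Put $\varepsilon_k=D_{k+1}-(1-2\theta\eta_k)D_k$. By (11) and (12),

$$\sum_{k=s}^{2T-1}\varepsilon_k\le C\big(R+\sqrt{RD_T}\big)\qquad\text{for every }s\in[T,2T).$$

Let $T\ge2$. When the recursion for $D_{2T}$ is unrolled, the coefficients of $\varepsilon_k$ are nondecreasing in $k$ and lie in $[0,1]$. Summation by parts gives

$$D_{2T}\le D_T\prod_{k=T}^{2T-1}(1-2\theta\eta_k)+C\big(R+\sqrt{RD_T}\big).$$

The product tends to $4^{-\theta}<1/2$. By the AM–GM inequality, there are $\gamma<1/2$ and $T_0$, depending only on $r,\theta$, such that $D_{2T}\le\gamma D_T+CR_i(T)$ for $T\ge T_0$.

For all $t$ we have $D_t\le4A^2$, because $\theta\|x_t\|\le\|q_t\|$. Stage I does not change $D_T$, and $TR_i(T)$ is nondecreasing and at least $A^2$. Induction over the rounds gives $D_T\lesssim R_i(T)$. By (12), $D_t\lesssim R_i(T)\le2R_i(t)$ throughout the round.

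Finally, (12) gives $\sum_k\chi_k\lesssim R_i(T)$. Since $\eta_k\gtrsim1/T$ and $\alpha_{ii}^2\ge\theta/\mu$, Jensen's inequality gives the bound on the loss of the averaged model. Undoing the normalization completes the proof. ∎

### B. Proof of Theorem 2

Write $\ell=1-\alpha_{ii}$ and $\vartheta=\alpha_{ii}^2\mu$. We may assume $\ell>0$. In normalized units, $1\le\vartheta\le\mu\le(1+r)/2$ and $\Omega=\min\{T,M,L\}$. Let $n=\lfloor\frac12\log_2\Omega\rfloor$. By the choice of $C$ in the theorem, both $n$ and $T$ may be assumed large.

For a convex $B$-Lipschitz function $h$, its Moreau envelope is

$$h^{[\gamma]}(x)=\min_z\Big\{h(z)+\frac\gamma2\|x-z\|^2\Big\}.$$

It is convex, $B$-Lipschitz and $\gamma$-smooth, and $h-B^2/(2\gamma)\le h^{[\gamma]}\le h$. Its gradient at $x$ is a subgradient of $h$ at the minimizing $z$, which is within distance $B/\gamma$ of $x$.

#### Step 1: Two curves

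**Lemma 4.** *There are smooth curves $Y,U$ in dimension $O(\log^3T)$ with the following properties, where $X=Y+U$ and $Q=-\dot U-\vartheta X$. For all $\tau,\tau'\in[0,1+\log T]$:*

- *(i) $\|Y\|^2\le2$, $cn\le\|U\|\le Cn$, and $\|\dot Y\|+\|\dot U\|+\|Q\|\lesssim2^{n/2}$;*
- *(ii) $|\langle\dot Y(\tau),Y(\tau')\rangle|\le C$;*
- *(iii) $\langle Q(\tau),X(\tau')-X(\tau)\rangle\le C$ and $\langle Q(\tau),X(\tau)\rangle\ge0$.*

*Proof.* Let $K=\lceil C\log^2T\rceil$. For $k\le n$ and $l\le K$, draw independent frequencies $\lambda_{kl}$ uniformly from $[2^{n-k},2^{n-k+1}]$. Put

$$\Phi_k(\Delta)=\frac1K\sum_le^{\mathrm i\lambda_{kl}\Delta}.$$

For fixed $\Delta$ and $k'\le n$, Hoeffding's inequality shows that $|\sum_{k\le k'}(\Phi_k-\mathbb E\Phi_k)|>1$ has probability at most $4e^{-cK/n}$. This sum is $2^{n+2}$-Lipschitz in $\Delta$. Take a union bound over $k'$ and a net of spacing $2^{-n-2}$. We may then fix frequencies for which all these sums have modulus at most $2$ whenever $|\Delta|\le1+\log T$.

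Let $\Delta=\tau'-\tau$, and let $m$ count the indices $k\le n$ with $2^{n-k}|\Delta|\ge1$. For $k\le m$, direct integration gives $|\mathbb E\Phi_k|\le2^{1+k-m}$. Hence $|\sum_{k\le k'}\Phi_k|\le6$ for all $k'\le m$. Summation by parts and the definition of $m$ give

$$\Big|\sum_{k\le m}k^p\Phi_k\Big|\le12(m+1)^p\quad(p=0,1,2),\qquad \lambda_{kl}|\Delta|\le2^{m+2-k}\quad(k>m).\tag{13}$$

Work in $\mathbb C^{nK}$ with its real inner product. For a small constant $\epsilon>0$, define

$$Y_{kl}(\tau)=(K\lambda_{kl})^{-1/2}e^{\mathrm i\lambda_{kl}\tau},\qquad U_{kl}=\mathrm i\epsilon k\,Y_{kl}.$$

Geometric sums give the upper bounds in (i), and the terms with $k=n$ give $\|U\|^2\ge\epsilon^2n^2/2$. Also $\langle\dot Y(\tau),Y(\tau')\rangle=\sum_k\operatorname{Im}\Phi_k$, so (13) gives (ii).

Since $-\dot U_{kl}=\epsilon k\lambda_{kl}Y_{kl}$, (13) yields

$$\begin{aligned}\langle-\dot U(\tau),X(\tau')-X(\tau)\rangle&=-\epsilon\sum_kk(1-\operatorname{Re}\Phi_k)-\epsilon^2\sum_kk^2\operatorname{Im}\Phi_k\\&\le-\epsilon m^2/2+C\epsilon(m+1)+C\epsilon^2(m+1)^2.\end{aligned}$$

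Splitting the next sum at $k=m$ gives

$$-\langle X(\tau),X(\tau')-X(\tau)\rangle=\frac1K\sum_{k,l}\frac{1+\epsilon^2k^2}{\lambda_{kl}}(1-\cos\lambda_{kl}\Delta)\le C+C\epsilon^2(m+1)^2.$$

Add $\vartheta$ times the second inequality to the first. For small enough $\epsilon$, the result is bounded above uniformly in $m$. Finally,

$$\langle Q,X\rangle=\epsilon n(n+1)/2-\vartheta\|X\|^2\ge\epsilon n^2/2-2\vartheta(1+\epsilon^2n^2),$$

which is nonnegative for small $\epsilon$ and large $n$. ∎

#### Step 2: The neighbors' loss

We construct a loss whose gradient descent iterates follow $Y$ exactly. Auxiliary coordinates make the prescribed gradients consistent with convexity.

There are $T+1$ unit vectors with nonnegative entries, in dimension $O(\log T)$, whose pairwise inner products are at most $1/4$. For example, take normalized one-hot encodings of random words of length $\lceil C\log T\rceil$ over eight letters, and apply Hoeffding's inequality. Use an orthogonal copy of this space for each value of $(\lfloor\log_2t\rfloor,\ t\bmod2)$, and place the $t$-th vector in its copy. The resulting nonnegative vectors $z_t$, in dimension $O(\log^2T)$, satisfy

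$$\langle z_t,z_{t+1}\rangle=0,\qquad 0\le\eta_s\langle z_s,z_t\rangle\le\eta_t/2\quad(s\ne t).$$

Let $\tau_t=\sum_{k<t}\eta_k$ and $\rho^2=c_0/T$, where $c_0$ is a small constant. Define

$$y_t=\big(\rho Y(\tau_t),\ \eta_tz_t/16\big)\quad(t\le T+1),\qquad p_t=\frac{y_t-y_{t+1}}{\eta_t}-\mu y_t\quad(t\le T).$$

Let $y$ be either $0$ or some $y_s$ with $s\ne t$. The first component of $p_t$ is $-\rho$ times the average of $\dot Y$ over $[\tau_t,\tau_{t+1}]$, minus $\mu\rho Y(\tau_t)$. By Lemma 4(i) and (ii), it contributes at most $C\rho^2$ to $\langle p_t,y-y_t\rangle$. The second component is

$$\frac1{16}\Big[(1-\mu\eta_t)z_t-\frac{\eta_{t+1}}{\eta_t}z_{t+1}\Big],$$

and contributes at most $-\eta_t/1024$. With $\delta=\eta_T/4096$ and $c_0$ small enough,

$$\langle p_t,y-y_t\rangle\le-2\delta.$$

Since $\rho2^{n/2}\le T^{-1/4}$, we also have $\|p_t\|\le1/4$ for large $T$. The function

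$$h(y)=\max\Big\{0,\ \max_{t\le T}\big[\delta+\langle p_t,y-y_t\rangle\big]\Big\}$$

therefore vanishes within distance $\delta$ of $0$, and is affine with gradient $p_t$ within distance $\delta$ of $y_t$.

Give every $j\ne i$ the loss $f_j=\frac\mu2\|\cdot\|^2+h^{[1/\delta]}$ and the initial point $y_1$. This loss is $O(T)$-smooth and minimized at $0$. Since $\nabla f_j(y_t)=\mu y_t+p_t$, its iterates are exactly $y_t$ for $t\le T+1$.

#### Step 3: The agent's loss

On the first component, define

$$\psi_0(x)=\max\Big\{0,\ \sup_{0\le\tau\le1+\log T}\langle\rho Q(\tau),x-\rho X(\tau)\rangle\Big\},\qquad \psi=\psi_0^{[2^n]}.$$

Both functions are $B$-Lipschitz, where $B=\rho\sup\|Q\|\lesssim\rho2^{n/2}$. By Lemma 4(iii) and the envelope bounds, $\psi\ge0$, $\psi(0)=0$, and

$$\psi(\rho X(\tau))\le C\rho^2,\qquad \psi(x)\ge\langle\rho Q(\tau),x-\rho X(\tau)\rangle-C\rho^2.\tag{14}$$

Writing $w'$ for the first component of $w$, set

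$$f_i(w)=\frac\mu2\|w\|^2+\frac{\ell^2}{\alpha_{ii}^2}\,\psi(w'/\ell),\qquad w_i^1=w_{loc,i}^1=0.$$

This loss is minimized at $0$. Since $\alpha_{ii}^{-2}\le\mu$, its smoothness is at most $\mu(1+2^n)\le\Omega$. For large $T$, its second term is $\frac14$-Lipschitz and $\|y_1\|\le1/(4\mu)$. By Example 1, all gradients have norm at most $1$ at all times.

#### Step 4: The mixture follows $X$

Let $u_t$ and $x_t$ be the first components of $\alpha_{ii}w_i^t/\ell$ and $\bar w_i^t/\ell$. For $t\le T$,

$$x_t=u_t+\rho Y(\tau_{\pi(t)}),\qquad u_{t+1}=u_t-\eta_t\big(\vartheta x_t+\nabla\psi(x_t)\big).$$

Induction gives $\|u_t\|\le\sqrt2\rho+B\lesssim1$. Put

$$\hat x_t=\rho U(\tau_t)+\rho Y(\tau_{\pi(t)}),\qquad v_t=x_t-\hat x_t=u_t-\rho U(\tau_t).$$

Since $\dot U=-Q-\vartheta X$,

$$v_{t+1}=v_t-\int_{\tau_t}^{\tau_{t+1}}\Gamma(\tau)\,d\tau,\qquad \Gamma(\tau)=\nabla\psi(x_t)-\rho Q(\tau)+\vartheta\big(x_t-\rho X(\tau)\big),$$

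and $\|\Gamma(\tau)\|\lesssim1$.

Fix $\tau\in[\tau_t,\tau_{t+1}]$ and let $\xi=\hat x_t-\rho X(\tau)$. The exchange schedule gives $\tau_t-\tau_{\pi(t)}\le1/M$, so $\|\xi\|\lesssim\rho2^{n/2}(\eta_t+1/M)$. We have $\rho^22^n\le1$, $2^n\le M$ and $\rho^2\lesssim\eta_t$. Consequently $B\|\xi\|+\|\xi\|^2\lesssim\eta_t$.

Convexity and (14) now give

$$\langle\nabla\psi(x_t),v_t\rangle\ge\psi(x_t)-\psi(\hat x_t)\ge\langle\rho Q(\tau),v_t\rangle-C\eta_t.$$

Also $x_t-\rho X(\tau)=v_t+\xi$, and $\vartheta\langle v_t+\xi,v_t\rangle\ge\frac34\|v_t\|^2-C\eta_t$. Therefore

$$\|v_{t+1}\|^2\le\big(1-\tfrac32\eta_t\big)\|v_t\|^2+C\eta_t^2.$$

Since $\|v_1\|\lesssim\rho n\lesssim1$, Chung's lemma gives $\|v_T\|\le C/\sqrt T$, with $C$ independent of $n$. By Lemma 4(i),

$$\|x_T\|\ge\rho(cn-\sqrt2)-C/\sqrt T\gtrsim n/\sqrt T$$

for large $n$. Hence $\|\bar w_i^T\|^2\ge\ell^2\|x_T\|^2\gtrsim\ell^2\log^2\Omega/T$. Undoing the normalization proves the theorem. ∎
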